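# Learning with Arbitrarily Small Conflicts of Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who holds private data and a learner who deploys a model often want almost the same thing. One expects such parties to be able to communicate almost perfectly. We show that they may be unable to communicate at all. We work in the learning game of Aryal, Termehchy, Vakilian and Winslett, which is the multidimensional Crawford–Sobel game with quadratic losses and constant bias. For every sufficiently small nonzero bias, we prove that there is a prior on $\mathbb R^3$, with radius at most $12$ and variance at least $0.99$, under which the learner ignores the user in every equilibrium. Such priors fill an open set, which contains smooth positive densities and finite empirical priors. With one model parameter this cannot happen: every prior on $[-1,1]$ admits an equilibrium with loss at most $5|b|^{2/3}$. With three or more parameters, a topologically generic prior obeys no prescribed rate of convergence to full revelation.

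## 1 Introduction

The owner of an ML system and its user seldom agree exactly on which model should be deployed. Aryal et al. [1] model this disagreement as a game in which the user sends a costless, unverifiable report about her data. They ask when the report can influence the learned model, and how well the user can do. For models with several parameters, their positive answers assume a spherically symmetric or factorized prior.

Priors estimated from data have neither property, and the experiments in [1] show that the factorized solution often fails its equilibrium test. The natural hope is that these assumptions are needed only when the conflict is large. Without bias, full revelation is an equilibrium. With a small bias, the parties disagree slightly in one direction and agree in all the others.

In this paper, we show that this hope is false. However small the bias is relative to the spread of the prior, all influential equilibria can disappear. This includes equilibria with mixed strategies or infinitely many reports. The obstruction is not computational, so no algorithm for finding equilibria can overcome it.

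Our priors are close to the uniform distribution on a circle, for which influential equilibria exist at every bias. We prove that no average of these equilibria has a rotation-invariant value function, in a precise sense. A separation argument then gives a single perturbation of the prior that destroys all of them.

## 2 Related Work

Our question comes from *cheap talk with a small bias*. In the one-dimensional model of Crawford and Sobel [6], Spector [13] shows that the best equilibrium becomes fully revealing as preferences converge. Dilmé [7] gives a first-order description of this convergence. These results fix a regular prior. We show that convergence is uniform over bounded priors in one dimension, and that uniformity fails completely in three.

Our result differs from work on the *limits of multidimensional communication*. The closest paper is by Levy and Razin [10], who show that dependence between coordinates restricts communication, and can eliminate it, when the conflict is large. Here the ratio of the bias to the standard deviation tends to zero, while the ratio of the radius to the standard deviation stays bounded. To our knowledge, no earlier result rules out influence in this regime.

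It also complements *existence results* in several dimensions. These use symmetry or independence [1, 3, 9], uniform priors [12], or state-independent sender preferences [4]. Our theorem shows that closeness of preferences cannot replace such structure.

The one deep external tool in the proof is Ax's theorem on functional transcendence [2]. We also use circular harmonics of line integrals, in the manner of Cormack [5]. The one-dimensional bound combines the descent property of $k$-means iteration with the monotone treatment of cutoffs used by Gordon [8].

## 3 Model

We use the reduced form of the game in [1].

**Private hypothesis.** The user's dataset determines a learner-optimal hypothesis $w$, her *type*. It has a commonly known prior $P$ on a compact convex set $K\subset\mathbb R^d$. We write $\operatorname{Var}(P)=\mathbb E|w-\mathbb Ew|^2$ and give the set of priors $\Delta(K)$ the weak topology.

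**Utility functions.** The user sends a report, possibly at random, and the learner deploys a hypothesis $a$. Their utilities are $-|a-w-b|^2$ and $-|a-w|^2$, respectively, where $b$ is the bias. Equivalently, the user maximizes
$$u_a(w)=2a\cdot(w+b)-|a|^2 .$$

**Equilibria.** In a Bayesian equilibrium, the learner deploys the posterior mean and the user induces her favorite available hypothesis. The following definition records these conditions in a form that survives limits.

**Definition 3.1.** An *outcome* for $P$ is a nonempty compact set $A\subseteq K$ together with a law $\gamma$ of $(w,a)\in K\times A$, with $w\sim P$. Its *value function* is $U=\max_{a\in A}u_a$. We require:

- **(O1)** $\mathbb E[w\mid a]=a$;
- **(O2)** $u_a(w)=U(w)$ almost surely;
- **(O3)** $u_a(a)=U(a)$ for every $a\in A$.

We call $a\in A$ *optimal at* $w$ if $u_a(w)=U(w)$. Every equilibrium gives an outcome in which $A$ is the support of $a$. Here (O3) follows by conditioning (O2) on $a$. Conversely, the law $\gamma$ of any outcome arises from an equilibrium in which the user reports $a$. Condition (O3) is equivalent to the following inequality, noted in [9]:
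$$2|b\cdot(a-a')|\le |a-a'|^2\qquad(a,a'\in A).\tag{1}$$

All three conditions are preserved under weak convergence of $\gamma$ and Hausdorff convergence of $A$, and $U$ then converges uniformly. So the set of outcomes for all priors on $K$ is compact. A limit set $A$ may contain hypotheses that are never deployed.

**Loss.** Let $L(P,b)$ be the minimum of $\mathbb E|w-a|^2$ over equilibria. The user's expected loss is always the learner's plus $|b|^2$, so the two agree on the best equilibrium. By compactness, $L$ is lower semicontinuous in $P$.

## 4 Possibility of Influence

An equilibrium is *influential* if $a$ is not almost surely constant. A prior is *non-influential* for $b$ if it has no influential equilibrium, that is, if $L(P,b)=\operatorname{Var}(P)$.

*Problem 1: Given an upper bound on the radius of the prior and a positive lower bound on its variance, does a small enough bias guarantee influence?*

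### 4.1 Single Dimension

With one parameter the answer is yes.

**Proposition 4.1.** *Every prior $P$ on $[-1,1]$ satisfies $L(P,b)\le5|b|^{2/3}$. In particular, $P$ has an influential equilibrium whenever $5|b|^{2/3}<\operatorname{Var}(P)$.*

### 4.2 Multiple Dimensions

With three parameters the answer is no. This is our main result.

**Theorem 4.2.** *Let $b\in\mathbb R^3$ with $0<|b|\le1/100$. There are a convex body $K$ inside the ball of radius $12$ and a nonempty open set $\mathcal O\subset\Delta(K)$ such that every $P\in\mathcal O$ has $\operatorname{Var}(P)\ge0.99$ and is non-influential for $b$.*

Since $\mathcal O$ is open, it contains priors with smooth, strictly positive densities on $K$. Since empirical measures converge weakly almost surely, the theorem also covers the finite priors used by the algorithms of [1].

**Corollary 4.3.** *Draw hypotheses independently from some $P\in\mathcal O$. Almost surely, the empirical prior of the first $n$ draws is non-influential for all large $n$.*

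**Construction.** Choose coordinates in which $b=(\varepsilon,0,\varepsilon)$, with $0<\varepsilon<1/100$. Write $w=(z,s)$ with $z\in\mathbb R^2$, and call $s=s(w)$ the *height*. Let
$$K=\{(z,s):0\le s\le\tfrac1{10},\ |z|\le1+100s\}.$$
Let $\sigma$ be the uniform distribution on the unit circle $S$ at height zero. For a polynomial $h$ and large $N$, define the prior
$$P_N\ \propto\ \sigma+\big(e^{-Ns}+e^{-N}h(w)\big)\mathbf 1_K(w)\,dw.\tag{2}$$
Then $P_N\to\sigma$. The set $\mathcal O$ will be a neighborhood of one $P_N$.

All rotations below are about the vertical axis. Let $J(z_1,z_2,s)=(-z_2,z_1,0)$, and let $Df=\nabla f\cdot Jw$ be the angular derivative. We show that every outcome for $P_N$ satisfies $\int_KU\,Dh=0$. It is therefore enough to find $h$ that makes this integral positive for every possible limit of influential equilibria.

Call an outcome for $\sigma$ *grounded* if, at every $w\in K$, some optimal hypothesis has height at most $s(w)$. The steep factor $e^{-Ns}$ forces limits to be grounded. For $\eta>0$, let $\mathcal E_\eta$ be the compact set of grounded outcomes with $\max_{a\in A}|a|\ge\eta$. The polynomial $h$ exists because of the following fact.

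**Proposition 4.4.** *There is no probability measure $\mu$ on $\mathcal E_\eta$ for which $\bar U=\int U\,d\mu$ is rotation invariant on $K$.*

Informally, each equilibrium divides the distant types along straight lines. If $\bar U$ were invariant, the average distribution of these lines would be invariant too. But the lines move in countably many one-parameter families, and in each family the bias forces some line to change its distance from the origin. Such families cannot carry mass under an invariant distribution. The proofs are in Appendix B.

## 5 The User's Optimal Information Release Problem

*Problem 2: How small can the loss of the best equilibrium be guaranteed to be as the bias vanishes?*

Let $B_d$ be the unit ball of $\mathbb R^d$. Scaling Theorem 4.2 by $1/12$, inside a three-dimensional subspace containing $b$, gives the worst case.

**Corollary 5.1.** *If $0<|b|\le1/1200$, then*
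$$\sup_{P\in\Delta(B_1)}L(P,b)\le5|b|^{2/3},\qquad\sup_{P\in\Delta(B_d)}L(P,b)\ge\frac1{150}\quad(d\ge3).$$

The bad prior in this corollary depends on $b$. The next theorem shows that the effect is also visible for a fixed prior, and that it is typical in the sense of Baire category. Its proof is in Appendix C.

**Theorem 5.2.** *Let $d\ge3$, let $v$ be a unit vector, and let $\psi$ be any positive function with $\psi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. For all $P$ in a dense $G_\delta$ subset of $\Delta(B_d)$,*
$$\limsup_{\varepsilon\downarrow0}\frac{L(P,\varepsilon v)}{\psi(\varepsilon)}=\infty .$$

## References

[1] N. Aryal, A. Termehchy, A. Vakilian, and M. Winslett. Learning with conflicts of interest. arXiv:2605.15504, 2026.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.

[3] A. Chakraborty and R. Harbaugh. Comparative cheap talk. *Journal of Economic Theory*, 132, 2007.

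[4] A. Chakraborty and R. Harbaugh. Persuasion by cheap talk. *American Economic Review*, 100, 2010.

[5] A. M. Cormack. Representation of a function by its line integrals, with some radiological applications. *Journal of Applied Physics*, 34, 1963.

[6] V. P. Crawford and J. Sobel. Strategic information transmission. *Econometrica*, 50, 1982.

[7] F. Dilmé. Strategic communication with a small conflict of interest. *Games and Economic Behavior*, 134, 2022.

[8] S. Gordon. On infinite cheap talk equilibria. Working paper, 2010.

[9] E. Kazıklı, S. Gezici, and S. Yüksel. Signaling games in multiple dimensions: Geometric properties of equilibrium solutions. arXiv:2108.05240, 2021.

[10] G. Levy and R. Razin. On the limits of communication in multidimensional cheap talk: A comment. *Econometrica*, 75, 2007.

[11] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

[12] S. Sémirat. Strategic information transmission despite conflict. *International Journal of Game Theory*, 48, 2019.

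[13] D. Spector. Pure communication between agents with close preferences. *Economics Letters*, 66, 2000.

## A Limitations and Future Work

The polynomial $h$ comes from a separation argument, and we do not estimate its degree or the size of $\mathcal O$. The results concern exact equilibria. This matters, because a user gains at most $|b|^2$ by deviating from full revelation. We leave open whether Theorem 4.2 holds in dimension two, and whether $L(P,b)\to0$ as $b\to0$ for every fixed bounded prior.

## B Missing Proofs of Section 4

### B.1 Proof of Proposition 4.1

By symmetry and lower semicontinuity, assume that $b>0$ and that $P$ has a positive continuous density. For cutoffs $-1=t_0\le\dots\le t_k=1$, let $m_i$ be the conditional mean on $[t_{i-1},t_i]$. If this interval is a point, let $m_i$ be that point. Define
$$T(t)_i=\max\{-1,\ (m_i+m_{i+1})/2-b\},\qquad 0<i<k.$$
This map is continuous and order preserving. It assigns each type to the current mean nearest to $w+b$.

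Start at a $k$-interval partition with minimum squared error. Its loss is at most $1/k^2$, and its cutoffs are midpoints of adjacent means, so $T(t)\le t$. The iterates therefore decrease to a fixed point, which is an equilibrium.

As the cutoffs decrease, each type changes its cell at most $k-1$ times. A change from $m_i$ to $m_j$ increases its squared error by at most $2b(m_j-m_i)\le4b$. Recomputing the means does not increase the loss. The final loss is thus at most $1/k^2+4b(k-1)$. Take $k=\lceil b^{-1/3}\rceil$. ∎

### B.2 Theorem 4.2 from Proposition 4.4

**Lemma B.1.** *There are $\eta>0$ and an open neighborhood $\mathcal N$ of $\sigma$ in $\Delta(K)$ with the following property. In every influential equilibrium of a prior in $\mathcal N$, the support of $a$ contains a point of norm at least $\eta$.*

*Proof.* Otherwise there are influential equilibria whose priors tend to $\sigma$ and whose supports $A$ satisfy $r=\max_A|a|\to0$. Let $a^\pm$ realize the diameter $\delta\in(0,2r]$ of $A$. Put $v=(a^+-a^-)/\delta$, $o=(a^++a^-)/2$ and $\bar a=\mathbb Ea=\mathbb Ew$.

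Optimality gives $a\cdot w\ge a^\pm\cdot w-\delta(r+|b|)$. Hence
$$(a-\bar a)\cdot w\ge(o-\bar a)\cdot w+\tfrac\delta2|v\cdot w|-\delta(r+|b|).$$
The left side has mean $\mathbb E|a-\bar a|^2\le\delta^2$, and $|(o-\bar a)\cdot\bar a|\le\delta r$. So
$$\tfrac12\mathbb E|v\cdot w|\le\delta+2r+|b|.$$
By (1), $b\cdot v\to0$. Every limit of $v$ therefore has $v_1=-v_3$, and its horizontal part has norm at least $1/\sqrt2$. In the limit we obtain $1/(\pi\sqrt2)\le|b|$, which is false. ∎

**Lemma B.2.** *Fix $h$. Every limit, as $N\to\infty$ along a subsequence, of outcomes for $P_N$ is grounded.*

*Proof.* By continuity it suffices to consider an interior point $w_0$ of $K$, of height $s_0$. Suppose that, in the limit, all hypotheses optimal at $w_0$ are higher than $s_0$. By compactness there are $\tau>0$ and a ball $B\subset K$ around $w_0$, lying below height $s_0+\tau$, with the following property. For large $N$, every hypothesis optimal at a point of $B$ is higher than $H=s_0+2\tau$. By (O1),
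$$0\le\mathbb E\big[(s(w)-H)\mathbf 1\{s(a)>H\}\big]\le P_N(s>H)-\tau P_N(B).$$
For large $N$, the density in (2) lies between $\frac12e^{-Ns}$ and $2e^{-Ns}$. So $P_N(s>H)=O(e^{-NH})$, while $P_N(B)\ge ce^{-N(H-\tau)}$ for some $c>0$. This is a contradiction. ∎

**Proof of Theorem 4.2.** Take $\eta$ from Lemma B.1. We first claim that some polynomial $h$ satisfies
$$\int_KU\,Dh>0\quad\text{for every outcome in }\mathcal E_\eta.\tag{3}$$
Suppose not. Separation in finite dimensions then gives, for each $n$, a probability measure $\mu_n$ on $\mathcal E_\eta$ whose average value function is orthogonal to $Dh$ whenever $\deg h\le n$. For a weak limit $\mu$, the function $\bar U$ is orthogonal to every $Dh$.

In complex notation, $D(z^j\bar z^ks^l)=\mathrm i(j-k)z^j\bar z^ks^l$. So $\bar U$ minus its rotational average is orthogonal to all polynomials, and hence vanishes. This contradicts Proposition 4.4.

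Use this $h$ in (2). In any outcome for $P_N$, the function $U-u_a$ is minimized at $w$, so $DU(w)=2a\cdot Jw$ almost surely. By (O1),
$$\int DU\,dP_N=2\,\mathbb E[a\cdot Ja]=0 .$$
The rotation-invariant parts of $P_N$ contribute nothing to this integral. Integrating the remaining part by parts in the angle gives $\int_KU\,Dh=0$.

Suppose that, for infinitely many $N$, the prior $P_N$ is a limit of priors with influential equilibria. For large $N$, Lemma B.1 and compactness give an outcome for $P_N$ with $\max_A|a|\ge\eta$. By Lemma B.2, a limit of these outcomes lies in $\mathcal E_\eta$. It satisfies $\int_KU\,Dh=0$, contradicting (3).

So $P_N$ has a neighborhood of non-influential priors for all large $N$. Finally, variance is continuous and $\operatorname{Var}(P_N)\to1$. ∎

It remains to prove Proposition 4.4.

### B.3 Structure of Grounded Outcomes

Fix an outcome in $\mathcal E_\eta$. Identify $\mathbb R^2$ with the plane at height zero, and let $e_0=(1,0)$. Call a hypothesis *raised* if its height is positive. The support $A_0$ of $a$ lies in the unit disc at height zero, and $U=\max_{A_0}u_a$ on $S$.

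**Lemma B.3.** *Every raised $(z,s)\in A$ has $|z|=1+100s$ and $z_1\le0$. Moreover, $A_0\ne\{0\}$.*

*Proof.* Let $a\in A$ be raised, and put $w=a-\tau(\varepsilon,0,y)$ with $0<\tau\le1$ and $0<y\le\varepsilon$. Let $a'=a+n\in A$ with $n_3<0$. Then (1) gives
$$u_{a'}(w)-u_a(w)=-(1-\tau)(|n|^2-2b\cdot n)-\tau|n|^2+2\tau(\varepsilon-y)n_3<0 .$$
Since $w$ is lower than $a$, groundedness implies $w\notin K$. But if $a$ is off the lateral boundary, or if $a_1>0$, then $w\in K$ for small $y$ and $\tau$. This proves the first claim.

Suppose $A_0=\{0\}$. Then $u_a\le0$ on $S$ for all $a=(z,s)\in A$, that is, $2|z|+2b\cdot a\le|a|^2$. At height zero this forces $a=0$. For a raised hypothesis it forces $|z|>1.9$, and hence $s>0.009$.

Since $A\ne\{0\}$, there is thus a lowest raised hypothesis $a$. It has $u_a(a)>0$. A nearby, slightly lower type in $K$ strictly prefers $a$ to $0$, which is the only hypothesis not above her. This contradicts groundedness. ∎

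Let $\lambda=\min_SU$ and $Z=\{w\in S:U(w)=\lambda\}$. Call the components of $S\setminus Z$ *caps*. The *axis* of a cap is its midpoint $e\in S$.

**Lemma B.4.** *Almost surely, $a=0$ if $w\in Z$, and $a$ is a positive multiple of $e$ if $w$ lies in the cap with axis $e$.*

*Proof.* Parametrize $S$ by angle, so that $U'(w)=2a\cdot Jw$ almost surely. For $a\in A_0$, let $C_a$ be the set of points of $S$ where $a$ is optimal. By (O1), (O2) and passage to limits, $a\in\operatorname{conv}C_a$.

*Step 1: if $a\neq0$, then $C_a$ is symmetric about the line $\mathbb Ra$.* If $C_a$ is a single point, that point is $a$. Otherwise, let $G=(x,y)$ be a component of $S\setminus C_a$.

A hypothesis $a'\in A_0$ that is optimal at $x'\in G$ cannot be optimal at any $y'\in S\setminus\bar G$. If it were, the affine function $u_{a'}-u_a$ would be positive on the open chord $x'y'$ and nonpositive on the chord $xy$, although these chords cross. Thus the event $\{w\in G\}$ is determined, up to a null set, by the deployed hypothesis $\tilde a$. By (O1),
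$$U(y)-U(x)=4\pi\,\mathbb E[\tilde a\cdot Jw;\ w\in G]=4\pi\,\mathbb E[\tilde a\cdot J\tilde a;\ w\in G]=0 .$$
So $a\cdot x=a\cdot y$, and $G$ is symmetric about $\mathbb Ra$.

*Step 2: let $c>\lambda$ and let $[x,y]$ be a component of $\{U\ge c\}$. Then some positive multiple of its midpoint lies in $A_0$ and is optimal at both $x$ and $y$.* Since $U$ is Lipschitz, almost every level is *regular*: $U'$ exists and is nonzero wherever $U$ takes that value. Choose regular levels $c_n\uparrow c$. Let $(x_n,y_n)$ be the component of $\{U>c_n\}$ containing $[x,y]$, so that $x_n\to x$ and $y_n\to y$.

Take $a_n\in A_0$ optimal at $x_n$. The function $u_{a_n}$ has positive slope there, and it exceeds $c_n$ until the mirror image of $x_n$ in $\mathbb Ra_n$. By Step 1, $U=c_n$ at that mirror image, which must therefore be $y_n$.

A limit of the $a_n$ is a nonnegative multiple of the midpoint of $[x,y]$, optimal at both ends. It is nonzero, since otherwise $c=0\le\lambda$.

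*Step 3: types in caps.* Step 2 gives $U>c$ on $(x,y)$. So $U$ has no local minimum inside a cap, and it first strictly increases and then strictly decreases there.

Let $x(c)$ and $y(c)$ be the two inverse branches. Step 2 shows that $U'\ne0$ wherever it exists on these branches. A strictly monotone absolutely continuous function with almost everywhere nonzero derivative has an absolutely continuous inverse. Step 2 also gives $U'(x(c))=-U'(y(c))$ at regular levels. Hence $x(c)+y(c)$ is constant, and every such arc has midpoint $e$. At a regular level, the argument of Step 2 shows that every optimal hypothesis in $A_0$ is a positive multiple of this midpoint. This covers almost every type in the cap.

*Step 4: types in $Z$.* At almost every $w\in Z$ we have $U'(w)=0$, so $a$ is a multiple of $w$. If the multiple is negative, then $U\ge u_a>\lambda$ at all other points, and $Z=\{w\}$. If it is positive, then $u_a<\lambda$ at all other points. Thus $C_a=\{w\}$, $a=w$ and $\lambda=1+2b\cdot w$. This holds for at most two points $w$. ∎

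**Notation for caps.** For a cap with axis $e$ and half-angle $\alpha$, put $t=\cos\alpha$ and $\beta=b\cdot e$. A type in the cap with $y=e\cdot w$ chooses the hypothesis $me$ that maximizes $2m(y+\beta)-m^2$. This choice is nondecreasing in $y$, satisfies $m=\mathbb E[y\mid m]$, and has mean $\operatorname{sinc}\alpha=\sin\alpha/\alpha$. Call the points of its support the *multiples* of the cap. The least multiple $\rho$ satisfies
$$\max(t,0)\le\rho\le\operatorname{sinc}\alpha,\qquad\lambda=\rho\big(2(t+\beta)-\rho\big).\tag{4}$$

We also keep track of undeployed hypotheses on the circle. Put $A_*=A_0\cup(A\cap S)$, and define $U_*=\max_{A_*}u_a$ on the plane.

If $x\in A\cap S$, then by (O3) the function $u_x$ touches $U$ from below at $x$, with zero slope along $S$. At every point of a cap other than its axis, the one-sided slopes of $U$ are nonzero and have the same sign. So there are two cases.

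- If $x$ is the axis of a cap, we include $m=1$ among the multiples of that cap.
- If $x\in Z$, then $\lambda=1+2b\cdot x$. We regard $x$ as a *degenerate cap*, with $e=x$, $\alpha=0$ and the single multiple $1$. Equation (4) still holds.

The *tip* of a cap is $Me$, where $M\in[\operatorname{sinc}\alpha,1]$ is its largest multiple. The tip is optimal at $e$.

**Lemma B.5.** *The outcome is of one of two kinds.*

- ***Parallel.*** *The set $A_*$ lies on a line through the origin. It contains a point $a$ with $a\cdot e_0\ge0$ and $|a|<0.83$.*
- ***Polygonal.*** *We have $\lambda-\varepsilon^2>0.118$, the set $Z$ is null, every cap has $t>1/3$, and every point of $A_*$ comes from a cap. Caps can accumulate only at $\pm e_0$. An accumulation point is a degenerate cap, so $\lambda=1\pm2\varepsilon$ if there are infinitely many caps.*

*Proof.* Suppose first that all nondegenerate caps have $\alpha>\pi/3$. There are at most two of them, and at least one by Lemma B.3. Since $\mathbb Ea=0$, there are exactly two, with opposite axes.

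If $Z$ has positive length, then $\lambda=0$. Otherwise one cap has $t\le0$, and (4) gives $\lambda\le\varepsilon^2$. So there are no degenerate caps, and $A_*$ lies on a line. For the required point, take $\rho e$ in a cap with $e\cdot e_0\ge0$, and use $\operatorname{sinc}(\pi/3)<0.83$.

Now suppose some nondegenerate cap has $\alpha\le\pi/3$. For this cap, $t\ge1/2$ and $0\le\rho-t\le\operatorname{sinc}\alpha-\cos\alpha<1/3$. Thus
$$\lambda=t^2-(\rho-t)^2+2\rho\beta\ge\tfrac5{36}-2\varepsilon .$$
In particular $\lambda\ne0$, so $Z$ is null. For every cap, (4) gives $t+\beta\ge\sqrt\lambda$, and hence $t>1/3$.

If distinct caps accumulate at $x$, their hypotheses $a_n$ converge to $x$, so $x\in A_0\cap Z$. The angle between $a_n$ and $x$ is at least $\alpha_n$, whereas $1-|a_n|\le\alpha_n^2/2$. So $a_n$ approaches $x$ tangentially. By (1), the tangent at $x$ is orthogonal to $b$, which means $x=\pm e_0$. ∎

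**Lemma B.6.** *In a polygonal outcome, a cap with infinitely many multiples has $\beta=0$ and $\lambda=t^2$. In a parallel outcome, $A_*$ is finite unless its line is orthogonal to $b$.*

*Proof.* By (1), distinct hypotheses on the line $\mathbb Re$ are at least $2|b\cdot e|$ apart. In view of (4), it remains to show that a cap with $\beta=0$ and $\rho>t>0$ has finitely many multiples.

In this cap, types choose the nearest multiple, and $y$ has density proportional to the increasing function $f(y)=(1-y^2)^{-1/2}$. Starting from $y_0=t$, we obtain successive cells $(y_{n-1},y_n)$. Their means lie at positive distances $d_n^-$ and $d_n^+$ from their left and right ends. Indifference gives $d_{n+1}^-=d_n^+$ whenever $y_n<1$.

The mean condition implies $(d_n^-)^2f(y_{n-1})\le(d_n^+)^2f(y_n)$. If $y_n<1$, then $d_n^+\le1-y_n$, so $f(y_n)\le(d_n^+)^{-1/2}$. Together these give $(d_n^+)^{3/2}\ge(\rho-t)^2f(t)$. The cells therefore reach $1$ in finitely many steps. ∎

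### B.4 Distant Types

In a polygonal outcome, a hypothesis in $A_*$ that is optimal at $v\in S$ has $2a\cdot v\ge\lambda+|a|^2-2b\cdot a\ge\lambda-\varepsilon^2$. Consequently,
$$U_*(rv)\ge0.118\,r\qquad(r\ge1).\tag{5}$$

**Lemma B.7.** *Suppose $\bar U=\int U\,d\mu$ is rotation invariant. For $\mu$-almost every outcome, $U(z,s)=U_*(z)$ at all points of $K$ with $|z|\ge1$.*

*Proof.* Consider a type $(re_0,s)\in K$ with $r\ge1$. By Lemma B.3, every raised hypothesis gives her at most $-1+(s+\varepsilon)^2<-0.98$. By Lemma B.5 and (5), some hypothesis at height zero gives her more than $-0.7$. So $U(re_0,s)$ is independent of $s$ in every outcome.

By invariance, $\bar U(z,s)$ is independent of $s$ whenever $|z|\ge1$. Each $U$ is continuous and nondecreasing in $s$. Hence almost every $U$ is independent of $s$ in this region. For such an outcome, no raised hypothesis is optimal in the interior of the region.

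It remains to discard a hypothesis $a\in A\setminus A_*$ at height zero. It lies in the open unit disc. The convex function $U_*-u_a$ is nonnegative on $S$, and it is nonpositive at $a$ by (O3). It is therefore nonnegative outside the disc. ∎

Let $\Omega=\{z:10<|z|<11\}$. For $v=(\cos\omega,\sin\omega)$ and $|p|\le2$, consider the ray $\{pJv+\tau v:\tau>0\}$. Given a finite measure $\nu$ on the pairs $(\omega,p)$, let $\mathcal R\nu$ be the $\nu$-integral of length measure on these rays, restricted to $\Omega$. Let $[\nu]$ be the image of $\nu$ on unoriented lines. The *tie line* of two planar hypotheses is the line $\{u_a=u_{a'}\}$.

**Lemma B.8.** *The distributional Laplacian of $U_*$ on $\Omega$ equals $\mathcal R\nu$ for a nonzero positive measure $\nu$ of uniformly bounded mass.*

- *In a parallel outcome, $[\nu]$ is carried by lines perpendicular to the line of $A_*$. It has an atom at the tie line of any two consecutive hypotheses.*
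- *In a polygonal outcome, $[\nu]$ has an atom at the tie line of the tips of any two consecutive caps. This line is at distance less than $1/3$ from the origin.*

*Proof.* In the parallel case, $U_*(z)=F(e\cdot z)$ with $F$ convex and not affine. The measure $F''$ has mass at most $4$ and is supported in $[-2,2]$. This gives the claim.

Consider the polygonal case. If $me$ is optimal at $z$ and $|z|>10$, then (5) gives $2m\,e\cdot(z+b)-m^2>1$. So $e\cdot(z+b)>1$. It follows that $me$ is a tip and that $e\cdot z>0$.

The tip of a cap uniquely maximizes $a\cdot e$ over $A_*$, because the hypotheses of other caps lie on the other side of its chord. Thus a tip that is optimal at a point stays optimal as that point moves in direction $e$. It is also the unique optimum at $re$ for every $r>1$.

Take the sector between the axes of two consecutive caps, with tips $a=Me$ and $a'=M'e'$. Suppose a third tip, with axis $e''$, is optimal at a point $z$ of the sector with $|z|>10$. It remains optimal along $z+\tau e''$ for $\tau\geq0$. This half-line leaves the sector through one of the two axes at radius greater than $10$, a contradiction.

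So $U_*=\max(u_a,u_{a'})$ in the sector beyond radius $10$. Its Laplacian there is $2|a-a'|$ times length on the tie line. That line enters this part of the sector, and it meets neither axis beyond radius $1$. On the axis of an accumulation point, $U_*$ is differentiable, so the Laplacian has no mass there. The tips are in convex position, which gives $\sum|a-a'|\le2\pi$.

Finally, let $\alpha\in(0,\pi/2)$ be the larger of the two half-angles. Then $|M-M'|\le\alpha^2/6$ and $|a-a'|\ge(M+M')\sin(\alpha/2)$. Also $\sin(\alpha/2)\ge0.45\alpha$. The distance of the tie line from the origin is at most
$$\frac{|M^2-M'^2|}{2|a-a'|}+\varepsilon\le\frac{\alpha}{5.4}+\varepsilon<\frac13 .\qquad∎$$

**Lemma B.9.** *The measure $\mathcal R\nu$ determines $[\nu]$. In particular, if $\mathcal R\nu$ is rotation invariant, so is $[\nu]$.*

*Proof.* A ray meets the circle of radius $r$ at angle $\omega+\arcsin(p/r)$, with length element $(1-p^2/r^2)^{-1/2}dr$. So for every integer $n$ and $10<r<11$, the measure $\mathcal R\nu$ determines
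$$\int e^{\mathrm in\omega}F_n(p/r)\,d\nu,\qquad\text{where }F_n(x)=\frac{e^{\mathrm in\arcsin x}}{\sqrt{1-x^2}}.$$
This is a power series in $1/r$ that converges for $r>2$, so its coefficients are determined.

The coefficient of $x^k$ in $F_n$ is nonzero whenever $n+k$ is even. This is clear for $n=0$. For $n\ne0$, the function $\mathrm inF_n$ is the derivative of $e^{\mathrm in\arcsin x}=\sum c_jx^j$, where
$$c_0=1,\qquad c_1=\mathrm in,\qquad c_{j+2}=\frac{j^2-n^2}{(j+1)(j+2)}\,c_j .$$
Thus $c_{k+1}\ne0$ when $n+k$ is even.

We conclude that $\int e^{\mathrm in\omega}p^k\,d\nu$ is determined for all even $n+k$. These functions span a dense subspace of the continuous functions invariant under $(\omega,p)\mapsto(\omega+\pi,-p)$, which are the continuous functions of the unoriented line. ∎

By compactness, $[\nu]$ depends continuously on $\mathcal R\nu$ among positive measures of bounded mass. This justifies averaging it over outcomes below.

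### B.5 The Tie Lines Form a Thin Set

We use two published results. First, a real-analytic subset of an open set in $\mathbb R^n$ is a countable union of connected real-analytic manifolds [11]. Second, Ax [2] proves that complex power series $g_1,\dots,g_r$ in several variables, linearly independent over $\mathbb Q$ modulo constants, satisfy
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ge r+\operatorname{rank}(dg).$$

Let $f=(f_1,\dots,f_n)$ be real-analytic functions on a connected manifold, spanning a $\mathbb Q$-space of dimension $r$ modulo constants. The field $\mathbb C(e^{\mathrm if})$ has transcendence degree at most $r$. Applying Ax's theorem to a basis in a chart gives
$$\operatorname{rank}(df)\le\operatorname{trdeg}\big(\mathbb C(f,e^{\mathrm if})\,/\,\mathbb C(e^{\mathrm if})\big).\tag{6}$$

**Lemma B.10.** *There are a countable set $S_0\subset S$ and a Borel set $\Lambda$ of lines such that:*

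1. *$\Lambda$ contains only countably many lines at each distance from the origin;*
2. *in every outcome in $\mathcal E_\eta$, either $U|_S$ has a corner at a point of $S_0$, or $[\nu](\Lambda)>0$.*

*Proof.* Consider a cap with finitely many multiples $m_1>\dots>m_j$. The types that choose $m_k$ lie at angles between $\varphi_{k-1}$ and $\varphi_k$ from its axis, where $0=\varphi_0\le\varphi_1<\dots<\varphi_j=\alpha$. Put $y_k=\cos\varphi_k$, and call $\ell_k=\varphi_k-\varphi_{k-1}$ a *length*. The mean condition, indifference and (4) give
$$m_k\ell_k=\sin\varphi_k-\sin\varphi_{k-1},\qquad m_k+m_{k+1}=2(y_k+\beta),\qquad m_j\big(2(t+\beta)-m_j\big)=\lambda.\tag{7}$$
All lengths are positive, except that $\ell_1=0$ and $m_1=1$ if the tip lies on $S$. Consecutive axes differ in angle by the sum of the two half-angles. So a chain of consecutive caps is determined by its lengths and the angle $\theta$ of one reference axis.

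Put all lines parallel to $e_0$ into $\Lambda$. This handles parallel outcomes whose line is orthogonal to $b$. By Lemmas B.5 and B.6, every other outcome solves a system of one of the following forms.

- **(a)** *Polygonal, with $A_*$ finite.* Take (7) for all caps, and $\sum\ell=\pi$.
- **(b)** *Polygonal, with infinitely many caps.* Take (7) for two consecutive caps with $\beta\ne0$, with $\lambda$ equal to one of the constants $1\pm2\varepsilon$.
- **(c)** *Parallel, on a line $\mathbb Re$ with $\beta=b\cdot e\ne0$.* Take the first two equations of (7) for the $j\ge2$ points of $A_0$, and $\sum\ell=\pi$.
- **(d)** *Polygonal, with finitely many caps, one or two of which have infinitely many multiples.* These caps have a common half-angle $\alpha_*$, which we count as a length. Take $\lambda=\cos^2\alpha_*$, the reference angle $\theta=\pm\pi/2$, equations (7) for the other caps, and $\sum\alpha=\pi$.

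There are countably many systems. Decompose their solution sets into countably many connected analytic manifolds. Fix one such manifold $\mathcal M$, and a point on it that comes from an actual outcome. Call this the *base point*.

The lengths and $\theta$ determine the other variables analytically. We work in the fraction field of the complex-valued analytic functions on $\mathcal M$. Let $\mathbb F$ be the subfield generated over $\mathbb C$ by all $e^{\mathrm i\ell}$, and put $q=e^{\mathrm i\theta}$. Each axis has the form $\zeta q$ with $\zeta\in\mathbb F$, so
$$2\beta=\varepsilon(\zeta q+\zeta^{-1}q^{-1}).$$

By (7), each multiple of a finite cap is an element of $\mathbb F$ plus a root of
$$\xi^2-2(t+\beta)\xi+\lambda=0.\tag{8}$$
In particular, the largest multiple is
$$M=\xi+\kappa,\qquad\kappa=2\sum_{k=1}^{\lfloor j/2\rfloor}(y_{2k-1}-y_{2k}),\tag{9}$$
for one of the roots $\xi$. At the base point $\kappa\ge0$, with equality only if $j=1$.

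We use the following standard fact. If $m$ is transcendental over a subfield, there is a non-Archimedean absolute value $\|\cdot\|$, trivial on that subfield, with $\|m\|>1$.

*Step 1: a bound on $\lambda$ in cases (a) and (b).* Let $\|\cdot\|$ be trivial on $\mathbb F$, and put $Q=\max(\|q\|,\|q\|^{-1})$. We claim that $\|\lambda\|\le Q$.

In case (b), $\lambda$ is a constant. In case (a), suppose $\|\lambda\|>Q$. Then both roots of every equation (8) have absolute value greater than $1$, and hence so do all multiples. By (7), all lengths have absolute value less than $1$. This contradicts $\sum\ell=\pi$, since $\|\pi\|=1$.

*Step 2: $\dim\mathcal M\le1$, and $\mathcal M$ is a point in case (d).* Take an absolute value that is trivial on $\mathbb F(q)$. In cases (a) and (b), Step 1 and (8) give $\|m_k\|\le1$ for all multiples. In case (c), if one multiple had absolute value greater than $1$, then all would, again contradicting $\sum\ell=\pi$.

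Thus all multiples are algebraic over $\mathbb F(q)$, and by (7) so are all lengths. In case (c), at most one multiple can vanish identically, and its length is recovered from $\sum\ell=\pi$. Applying (6) to the lengths and $\theta$ gives $\dim\mathcal M\le1$.

In case (d), both $q$ and $\lambda$ lie in $\mathbb F$. The multiples and lengths of the finite caps are therefore algebraic over $\mathbb F$. So is $\alpha_*$, because $\sum\alpha=\pi$. By (6), all lengths are constant.

*Step 3: in cases (a)–(c), if all tie lines keep a constant distance from the origin, then $\mathcal M$ is a point.* Here we mean the tie lines of consecutive tips in (a) and (b), and of consecutive hypotheses in (c).

In case (c), all $y_k$ are then constant. By (7), so are the lengths, the multiples and $\beta$. Hence $\theta$ is constant.

In cases (a) and (b), we first show that every multiple is algebraic over $\mathbb F$. Otherwise, choose an absolute value, trivial on $\mathbb F$, for which some multiple has $\|m\|>1$. Step 1 forces $Q>1$. After inverting $q$ and every $\zeta$ if necessary, assume $\|q\|=Q$. Write $O(1)$ for an element of absolute value at most $1$.

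The roots of (8) have a sum of absolute value $Q$ and a product of absolute value at most $Q$. So one root is $O(1)$ and the other is $2\beta+O(1)$. By (9), each tip satisfies
$$M=\chi\,\varepsilon\zeta q+O(1),\qquad\chi\in\{0,1\}.$$
Let $c=M^2-2M\beta$, so that the tip $a$ has $u_a(z)=2a\cdot z-c$. Equations (8) and (9) give
$$c+\lambda=2(t+\kappa)\xi-2\kappa\beta+\kappa^2=g\,\varepsilon\zeta q+O(1),\qquad g=\begin{cases}-\kappa,&\chi=0,\\2t+\kappa,&\chi=1.\end{cases}$$

Take two consecutive tips, whose tie line has constant distance $p$ from the origin. Then
$$(c'-c)^2=4p^2|a'-a|^2=4p^2(M'\zeta'-M\zeta)(M'/\zeta'-M/\zeta).$$
Divide by $\varepsilon^2q^2$. An element of $\mathbb F$ with absolute value less than $1$ is zero, so
$$(g'\zeta'-g\zeta)^2=4p^2(\chi'\zeta'^2-\chi\zeta^2)(\chi'-\chi).$$

Evaluate this identity at the base point. There $g$ and $g'$ are real. Also, $\zeta$ and $\zeta'$ are linearly independent over $\mathbb R$, since the angle between the axes lies in $(0,\pi)$.

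- If $\chi'=1$ and $\chi=0$, then $g'=\pm2p$. But $g'\ge2t'>2/3>2p$ by Lemmas B.5 and B.8. The symmetric case is excluded in the same way.
- If $\chi=\chi'$, then $g=g'=0$. This forces $\chi=\chi'=0$ and $\kappa=\kappa'=0$.

So every cap of the system has a single multiple, and that multiple is $O(1)$. This contradicts the choice of absolute value.

All multiples, and hence all lengths, are therefore algebraic over $\mathbb F$. By (6) the lengths are constant, and then so are the multiples. Subtracting the last equations of (7) for two consecutive caps shows that $b\cdot(\rho e-\rho'e')$ is constant. The nonzero vector $\rho e-\rho'e'$ rotates rigidly with $\theta$, and $\varepsilon\ne0$. So $\theta$ is constant.

*Step 4: the sets $S_0$ and $\Lambda$.* Let $S_0$ consist of all cap endpoints that occur in case (d). It is countable by Step 2. In a polygonal outcome every cap endpoint is a corner of $U|_S$. Indeed, it is a minimum, and the slope into a nondegenerate cap is $2\rho\sin\alpha>0$.

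In cases (a)–(c), add to $\Lambda$ the tie lines of every zero-dimensional $\mathcal M$. For each one-dimensional $\mathcal M$, Step 3 supplies a tie line whose squared distance from the origin is a nonconstant analytic function. Add all positions of that line to $\Lambda$. This function takes each value only countably often, which proves property 1. Property 2 follows from Lemma B.8. ∎

### B.6 Proof of Proposition 4.4

Suppose $\bar U$ is rotation invariant. Then it is constant on $S$. The functions $U|_S$ are uniformly Lipschitz, and their right derivatives are at least their left derivatives. By dominated convergence, each fixed point of $S$ is a corner with $\mu$-probability zero. Lemma B.10 therefore gives $[\nu](\Lambda)>0$ almost surely.

By Lemmas B.7 and B.8, the average of $\mathcal R\nu$ is the Laplacian of $\bar U(\cdot,1/10)$ on $\Omega$, which is rotation invariant. By Lemma B.9, the average of $[\nu]$ is rotation invariant as well.

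Under an invariant measure on lines, the direction is uniform conditional on the distance from the origin. Since $\Lambda$ has only countably many lines at each distance, it has measure zero. This contradicts $[\nu](\Lambda)>0$ almost surely. ∎

## C Missing Proof of Section 5

**Proof of Theorem 5.2.** Let $\mathcal G_n$ be the set of priors with $L(P,\varepsilon v)>n\psi(\varepsilon)$ for some $\varepsilon\in(0,1/n)$. It is open by lower semicontinuity. By Baire's theorem, it suffices to show that it is dense.

Take a finitely supported prior $P_0$, whose smallest atom has mass $p_0$, and take $\delta\in(0,1)$. Choose $r>0$ and a ball $B\subset B_d$ of radius $12r$, at distance more than $100r$ from the support of $P_0$. For $0<\varepsilon\le r/100$, a scaled and translated copy of Theorem 4.2 gives a prior $Q_\varepsilon$ on $B$. It has variance at least $0.99r^2$ and is non-influential for $\varepsilon v$. Put
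$$P_\varepsilon=(1-\delta)P_0+\delta Q_\varepsilon,\qquad c=r^2\min\{0.99\delta,\ (1-\delta)p_0\}.$$

We claim that $L(P_\varepsilon,\varepsilon v)\ge c$. Suppose an equilibrium has smaller loss, and let $A$ be its set of hypotheses. Then every atom of $P_0$ is within $r$ of $A$, and so is some point of $B$. Every type is thus within $25r$ of $A$. Each type chooses the hypothesis nearest to $w+\varepsilon v$, so $|a-w|\le26r$ almost surely.

The types in $B$ therefore share no hypothesis with the atoms of $P_0$. Conditioning on $w\in B$ gives an equilibrium for $Q_\varepsilon$, which cannot be influential. These types alone contribute loss at least $0.99\delta r^2$, a contradiction.

The constant $c$ does not depend on $\varepsilon$. Hence $P_\varepsilon\in\mathcal G_n$ for small $\varepsilon$. Since $\delta$ is arbitrary and finitely supported priors are dense, $\mathcal G_n$ is dense. ∎
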